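\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{No Algorithm Computes the Capacity of Erasure Relay Networks with One Hidden Edge State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reliable communication over wireless erasure networks is studied when the
destination lacks part of the state information. If the destination knows the
erasures on every edge, the capacity is known to equal the cut-set bound. It is
shown that if the erasures on a \emph{single} edge are withheld, then no
algorithm can compute the capacity of a given network to a given precision, and
it is undecidable whether the cut-set bound is attained. The same holds when
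the destination has no state information. The networks used are acyclic and of
unbounded size, with one source, one destination, binary inputs, independent
erasures, and no interference. With larger input alphabets, the hidden edge can
be replaced by any fixed rational channel having two rows that are neither
equal nor disjointly supported. Every other channel preserves the cut-set
formula. Thus the assumption of Lim, Kim, and Chung that the network is
deterministic given the state known at the destination cannot be relaxed on
even one edge without losing a computable capacity formula.
\end{abstract}

\section{Introduction}
The max-flow min-cut theorem of network coding \cite{Ahlswede00} was carried
from wireline to wireless networks one feature at a time. Ratnakar and Kramer
\cite{Ratnakar06} added broadcast, and Avestimehr, Diggavi, and Tse \cite{ADT}
added interference. Dana \emph{et al.} \cite{Dana06} and Smith and Vishwanath
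\cite{Smith07} added random erasures. Lim, Kim, and Chung \cite{LKC} placed
these results in one model, in which every observation is a function of the
inputs and a random state. Their coding scheme was a precursor of noisy network
coding \cite{NNC}. In each of the capacity theorems with random links, the
destination is told the state of the whole network. Without this assumption the
capacity has remained unknown, even for the interference-free networks of
\cite{Dana06}. Schemes and bounds for that case were proposed in
\cite{Gowaikar,Khalili}, and the solutions of Cover's problem \cite{Liu,EGN}
show that the cut-set bound can be loose with just one relay.

Another line of work asks whether capacities can be computed at all. Network
coding with several messages and demands is undecidable \cite{Li,KY}. The
result closest to ours is due to Wydaeghe \cite{Wydaeghe}, who used
$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} to prove that the unicast capacity of
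Gaussian relay networks is uncomputable. That paper also reviews recent results
for general discrete memoryless channels, including one of Peng on the relay
channel. In these channel models the hard instance can be written into the
interference between signals or into an arbitrary transition law. A unicast
erasure network offers neither, and it has only one demand.

In this paper we show that the capacity of erasure networks is nevertheless
uncomputable, and that it suffices to hide the state of one edge. The proof has
three parts. First, at the cut-set rate, the noisy output of the hidden edge
must be delivered in full to a particular relay. It therefore acts as a second
message. This step adapts the converse of El Gamal, Gohari, and Nair \cite{EGN}
and an idea of G\'acs and K\"orner \cite{GK}. Second, the two flows are crossed
in a chain of butterflies, in the manner of \cite{DZ,Kamath}, so as to impose
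many decoding demands. Third, four such demands, which involve only
independently erased bits, force one string to be a permutation of another up
to known sign changes. This step uses random pinning \cite{Montanari,RT}. The
resulting permutations are made to pass a subgroup test, for which
undecidability was proved by Bowen, Chapman, Lubotzky, and Vidick
\cite{BCLV,BCV}. As in \cite{Wydaeghe}, the block length plays the role of the
unbounded size of a strategy.

\section{Problem Statement and Preliminaries}
Logarithms are to base 2, $h$ is the binary entropy function, and
$X_i^j=(X_i,\ldots,X_j)$, with $X^j=X_1^j$. Sums of bits are modulo 2. We use
the standard tools of \cite{EK} without further reference.

A network is a directed acyclic graph $\mc G=(\mc V,\mc E)$ with a source $1$
and a destination $d$. At each time, node $u$ sends the same symbol $X_u$, from
a finite alphabet, on all its outgoing edges. Node $v$ observes a separate
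output $Y_{u,v}$ on each incoming edge. The edges are memoryless and act
independently of each other.

On an \emph{erasure edge}, $Y_{u,v}$ is an erasure symbol with rational
probability $\epsilon_{u,v}\ge0$ and equals $X_u$ otherwise. We call
$1-\epsilon_{u,v}$ the \emph{retention} of the edge. The state of the edge
indicates whether an erasure occurred. In a \emph{binary erasure network}, all
edges are erasure edges and all inputs are single bits.

The source encodes a message $M$ that is uniform on $\{1,\ldots,2^{nR}\}$. Each
relay sends a function of its own past observations. For $\mc F\subseteq\mc E$,
let $C_{\mc F}$ be the supremum of the rates $R$ achievable with vanishing
average error probability when the destination is also given the state
sequences of the edges in $\mc F$. Thus
$C_\emptyset\le C_{\mc F}\le C_{\mc E}$.

If all outputs are functions of the inputs and of a memoryless state $S$ known
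at the destination, then \cite[Theorem 1]{LKC} gives
\begin{equation}\label{eq:lkc}
C\ge\max_{\prod_u p(x_u)}\ \min_{\mc U}H(Y_{\mc U^c}|X_{\mc U^c},S),
\end{equation}
where $\mc U$ ranges over the sets of nodes with $1\in\mc U$ and
$d\notin\mc U$. The cut-set bound is the same expression maximized over joint
input laws. For binary erasure networks the two agree \cite{Dana06,LKC}:
\begin{equation}\label{eq:cut}
C_{\mc E}=\bar C\triangleq\min_{\mc U}\sum_{u\in\mc U}
\Bigl(1-\prod_{v\notin\mc U:\,(u,v)\in\mc E}\epsilon_{u,v}\Bigr).
\end{equation}

We need one result from outside information theory. Let $\Sigma$ be a finite
set, $\mc W$ a finite set of words in the free group on $\Sigma$, and $\mc T$ a
family of subsets of $\mc W$. Permutations $\sigma_s$, $s\in\Sigma$, of a
nonempty finite set $\Omega$ define a permutation $\sigma_w$ for every word
$w$. Call $\omega\in\Omega$ \emph{good} if
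$\{w\in\mc W:\sigma_w\omega=\omega\}\in\mc T$.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 1.1]{BCV}}]
\label{fact}
An algorithm maps each Turing machine to a triple $(\Sigma,\mc W,\mc T)$ with
the following properties. If the machine halts, then for some $\Omega$ and some
permutations every point is good. Otherwise there is $\gamma>0$ such that, for
every $\Omega$ and all permutations, at least $\gamma|\Omega|$ points are not
good.
\end{fact}

In the language of \cite{BCLV}, the subgroup test has a perfect finitely
described strategy in the first case and sofic value below 1 in the second. The
set $\mc W$ collects the words of all challenges, and $\mc T$ consists of the
subsets that pass every challenge of positive probability. We may assume
$\mc T\ne\emptyset$. Indeed, we can include the identity in $\mc W$ and then
allow a subset that omits it, since such a subset never occurs.

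\section{Main Results}
\subsection{Binary erasure networks}

\begin{theorem}\label{th:main}
There is an algorithm that, given a Turing machine and an integer $m\ge1$,
outputs a binary erasure network $\mc G_m$ with one marked edge $e$, of erasure
probability $3/4$, such that
\begin{itemize}
\item if the machine halts, then $C_\emptyset=\bar C$ for every $\mc G_m$;
\item if it does not halt, then $C_{\mc E-\{e\}}<\bar C$ for some $\mc G_m$.
\end{itemize}
Consequently, both for $C=C_\emptyset$ and for $C=C_{\mc E-\{e\}}$, no
algorithm performs any one of the following tasks on all binary erasure
networks:
\begin{enumerate}
\item compute $C$ to within a given rational $\delta>0$;
\item print a sequence of rational upper bounds that converges to $C$;
\item decide whether $C=\bar C$.
\end{enumerate}
\end{theorem}

The proof is given in Sections \ref{sec:relay}--\ref{sec:proof}.

\begin{remark}
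A single-letter expression with computable cardinality bounds, given by
maximizing a continuous function such as the one in (\ref{eq:lkc}), can be
evaluated to any precision. Hence no formula of this kind gives the capacity of
all erasure networks without state information. By the second task, no
computable hierarchy of converses is complete either.
\end{remark}

\begin{remark}
The number of hidden edges is optimal, by (\ref{eq:cut}). The theorem concerns
one algorithm for all networks. It does not assert that an individual network
has a noncomputable capacity, and it does not settle networks of a fixed size,
such as the three-node erasure relay channel.
\end{remark}

\subsection{Networks with a general noisy edge}
Let $W$ be a discrete memoryless channel with rational transition
probabilities. On a \emph{$W$-edge}, $Y_{u,v}$ is the output of $W$ for the
input $f_{u,v}(X_u)$, where the map $f_{u,v}$ is part of the network
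description. Call $W$ \emph{noisy} if two of its rows $W(\cdot|x)$ are neither
equal nor disjointly supported.

\begin{theorem}\label{th:dich}
Fix $W$. Consider networks made of $W$-edges and erasure edges, in which the
destination knows the states of all erasure edges.
\begin{enumerate}
\item If $W$ is not noisy, then the capacity always equals the cut-set bound
and can be computed to any precision.
\item If $W$ is noisy, then no algorithm computes the capacity to a given
precision. This holds even for networks with exactly one $W$-edge and with
input alphabets bounded in terms of $W$.
\end{enumerate}
\end{theorem}

\begin{example}
One binary symmetric edge with rational crossover probability in $(0,1/2)$
makes the capacity uncomputable. So does one erasure edge with hidden state and
any rational erasure probability in $(0,1)$. The entropy of the missing state
can therefore be arbitrarily small.
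\end{example}

\section{A Single Relay}\label{sec:relay}
We begin with the part of the network that contains the marked edge. Fix a
noisy $W$ and restrict it to two inputs, named $0$ and $1$, whose rows are
neither equal nor disjointly supported. Delete the outputs that cannot occur,
and merge the outputs that have the same likelihood ratio. Merging does not
affect any capacity, because the receiving node can regenerate the original
output with private randomness, and this randomness can be fixed.

Let $Y$ be the output of $W$ for a binary input $X$. Let $Z$ be the output of
an independent erasure channel with input $X$ and retention $1/2$. Then
$I(X;Y,Z)=\frac12H(X)+\frac12I(X;Y)$ is strictly concave in the input law. It
has a unique maximizer $p^*$, which has full support. Under $p^*$ define
\[
C_0=I(X;Y,Z),\qquad r=H(Y|Z)\ge H(Y|X)>0.
\]
Both numbers can be computed to any precision. If $W$ is the binary erasure
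channel with erasure probability $3/4$, then $C_0=5/8$ and
$r=h(1/4)+1/8\in(0.93,0.94)$.

The next lemma says two things about a code of rate $C_0$. Nothing free of
noise can be extracted from $Y^n$. Also, a description of $Y^n$ lets the holder
of $Z^n$ decode $X^n$ only if it lets that node recover all of $Y^n$. The
auxiliary variable in the proof follows \cite{EGN}.

\begin{lemma}\label{lem:relay}
Along a sequence $n\to\infty$, let $Y^n$ and $Z^n$ be the outputs of these
channels for the input $X^n$, with $Q\to X^n\to(Y^n,Z^n)$ and
$I(X^n;Y^n,Z^n|Q)\ge nC_0-o(n)$. Let $J$ be a function of $(Y^n,Q)$. Then
\begin{itemize}
\item[(a)] $H(Y^n|Z^n,Q)=nr+o(n)$;
\item[(b)] if $H(J|X^n,Q)=o(n)$, then $H(J|Q)=o(n)$;
\item[(c)] if $H(X^n|J,Z^n,Q)=o(n)$, then $H(Y^n|J,Z^n,Q)=o(n)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $T$ be an independent uniform time index. Put $(X,Y,Z)=(X_T,Y_T,Z_T)$ and
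$V=(T,Q,J,Z^{T-1},Y_{T+1}^n)$. We have
\[
nC_0-o(n)\le H(Y^n,Z^n|Q)-nH(Y,Z|X)\le nI(X;Y,Z)\le nC_0.
\]
So the law of $X$ tends to $p^*$, and $H(Y^n,Z^n|Q)=nH(Y,Z)-o(n)$. Expand this
entropy by the chain rule in either order. Each term is at most its
single-letter bound, so each bound is tight up to $o(n)$. This proves (a) and
gives
\begin{equation}\label{eq:iid}
H(Z^n|Y^n,Q)=nH(Z|Y)-o(n).
\end{equation}
The left side of (\ref{eq:iid}) equals $\sum_iH(Z_i|Y^n,Q,J,Z^{i-1})$, which is
at most $nH(Z|Y,V)$. Since $I(V;Z|Y)=\frac12I(V;X|Y)$, we obtain
\begin{equation}\label{eq:m1}
I(V;X|Y)\to0.
\end{equation}
Moreover, $Z^n$ is independent of $(Y^n,Q,J)$ given $X^n$. Hence
\begin{equation}\label{eq:noise}
H(Y^n|X^n,Q,J)=\sum_iH(Y_i|X^n,Q,J,Z^{i-1},Y_{i+1}^n)\le nH(Y|X,V).
\end{equation}

Under the hypothesis of (b), the left side of (\ref{eq:noise}) is
$nH(Y|X)-o(n)$. So $I(V;Y|X)\to0$. Choose an output $y$ that has positive
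probability under both inputs. By Pinsker's inequality and (\ref{eq:m1}), the
law of $V$ given $(X,Y)=(x,y)$ is within $o(1)$ in total variation both of its
law given $X=x$ and of its law given $Y=y$. The laws of $V$ given $X=0$ and
given $X=1$ therefore approach each other, and $I(V;X)\to0$. It follows that
$I(V;Y)\to0$, and
\[
H(J|Q)=H(Y^n|Q)-H(Y^n|Q,J)\le nH(Y)-nH(Y|V)=o(n).
\]

For (c), let $\Gamma=I(X^n;Z^n|Q,J)-I(X^n;Y^n|Q,J)$. The Csisz\'ar sum identity
gives $H(Z^n|Q,J)-H(Y^n|Q,J)=nH(Z|V)-nH(Y|V)$. Using (\ref{eq:noise}) and
$H(Z^n|X^n,Q,J)=nH(Z|X,V)$, we get
\[
\Gamma/n\le I(X;Z|V)-I(X;Y|V)=\tfrac12H(X|V,Y)-\tfrac12I(X;Y|V).
\]
On the other hand, the hypothesis of (c) and (\ref{eq:iid}) give
\[
\Gamma=H(X^n|Y^n,Q)-o(n)\ge I(X^n;Z^n|Y^n,Q)-o(n)=\tfrac n2H(X|Y)-o(n).
\]
Hence $I(X;Y|V)\to0$. By this, (\ref{eq:m1}), and Pinsker's inequality, both
$P(X=1|V)$ and $P(X=1|Y)$ are within $o(1)$ in mean of $P(X=1|V,Y)$. The
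numbers $P(X=1|Y=y)$ have distinct limits, because the likelihood ratios are
distinct. So $Y$ can be estimated from $V$ with vanishing error, and
$H(Y|V)\to0$. Now (\ref{eq:noise}) gives $H(Y^n|X^n,Q,J)=o(n)$. Together with
the hypothesis, this proves (c).
\end{IEEEproof}

\section{Networks That Enforce Demands}\label{sec:demands}
A \emph{demand system} has a finite set $\mc K$ of \emph{cells}, variables
$U_1,\ldots,U_\ell$ with positive rational rates $\rho_1,\ldots,\rho_\ell$, and
demands $j=1,\ldots,D$. Each cell $k$ will hold a string
$\xi_k\in\{0,1\}^n$. Demand $j$ specifies
\begin{itemize}
\item a wanted variable $U_{i(j)}$, whose rate we denote by $R_j$;
\item a tuple $K_j$ of known variables, all with indices smaller than $i(j)$;
\item a rational retention $p_{j,k}$ for each cell $k$;
\item a rational hash rate $\kappa_j\in[0,R_j]$.
\end{itemize}
Let $\Lambda_j$ be the result of passing the strings through independent
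erasure channels with retentions $p_{j,k}$. We number the demands so that
$i(j)$ is nondecreasing. We assume that every variable is wanted at least once
and that
\begin{equation}\label{eq:small}
\sum_{j=1}^DR_j<\min\{1/4,r\}.
\end{equation}
Put $R_0=C_0$ and $R^*=\sum_{j=0}^DR_j$.

\emph{Pipes:} A node \emph{emits a pipe} of capacity $\kappa$ by means of two
new relays. It has an erasure-free edge to the first relay. The only outgoing
edge of the first relay leads to the second and has retention $\kappa$. The
second relay has erasure-free edges to all nodes that \emph{hear} the pipe. A
binary node can fill several pipes with different data if their capacities sum
to at most 1. For general $W$ we let these nodes send packets of $\lambda$
bits, for a sufficiently large $\lambda$ depending only on $W$, and we use
retention $\kappa/\lambda$.

\emph{The network:} It consists of the following parts.
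\begin{enumerate}
\item The source emits pipes $M_0,\ldots,M_D$ of capacities $R_0,\ldots,R_D$.
The destination hears pipes $\hat M_0,\ldots,\hat M_D$ of the same capacities.

\item A binary node $u$ hears $M_0$ and sends $X^n$. The marked edge, a copy of
$W$, delivers $Y^n$ to a node $a$. An erasure edge with retention $1/2$
delivers $Z^n$ to a node $b$. Node $b$ emits $\hat M_0$.

\item There is a chain of nodes $a=a_1,a_2,\ldots,a_{\ell+1}=b$. For
$i\le\ell$, node $a_i$ emits a pipe $U_i$ of capacity $\rho_i$ and a pipe
$\bar U_i$ of capacity $r-\rho_i$. Node $a_{i+1}$ hears $\bar U_i$.

\item The pipe $U_i$ is followed by one butterfly for each demand $j$ with
$i(j)=i$, in increasing order of $j$. In butterfly $j$, one node hears $M_j$
and the preceding pipe, and emits $E_j$. The preceding pipe is $U_i$ for the
first of these butterflies and $E'_{j-1}$ for the others. A second node hears
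$M_j$ and $E_j$, and emits $E'_j$. Both $E_j$ and $E'_j$ have capacity $R_j$.
The last of these pipes $E'_j$ is heard by $a_{i+1}$.

\item For each cell $k$, a binary node hears $U_1$ and $\bar U_1$ and sends
$\xi_k$. One more node hears $U_1$ and $\bar U_1$ and emits, for each $j$, a
hash pipe of capacity $\kappa_j$.

\item For each demand $j$, a node called \emph{receiver $j$} hears $E_j$, the
$j$th hash pipe, and the pipes in $K_j$. It has an erasure edge of retention
$p_{j,k}$ from each cell $k$, and so it observes $\Lambda_j$. It emits
$\hat M_j$.
\end{enumerate}
The graph is acyclic. Since $C_0$ and $r$ may be irrational, we define
$\mc G_m$ by rounding them up, by at most $1/m$, to rationals. When $W$ is the
erasure channel of Theorem \ref{th:main}, we keep $C_0=5/8$ and round $r$ to a
value at most 1. By (\ref{eq:small}), no node then emits a total capacity above
1, and $\mc G_m$ is a binary erasure network.

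In this binary case
\begin{equation}\label{eq:cutvalue}
\bar C(\mc G_m)=R^*.
\end{equation}
The cut through the pipes of the source gives $\bar C\le R^*$. Conversely,
suppose the destination knows all states. Forward each $M_j$, $j\ge1$, through
$E_j$ and $\hat M_j$. Node $a$ sends a random linear hash of its unerased bits,
at rate $1/8$, along the pipes $\bar U_i$. Node $b$ forwards this hash and its
own unerased bits. With an arbitrarily small loss in rate, the destination
recovers all bits of $X^n$ that reached $a$ or $b$, and it decodes $M_0$. So
$\bar C=C_{\mc E}\ge R^*$.

\subsection{Achievability}
A \emph{linear solution} of a demand system consists of the following, for
infinitely many $n$. The last variable $U_\ell$ is a seed of $n\rho_\ell$ bits.
Each $U_i$ is a surjective linear function of the seed with $n\rho_i$ bits, and
each string is a linear function of the seed. With probability tending to 1,
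$(K_j,\Lambda_j)$ confines $U_{i(j)}$ to an affine space of dimension at most
$n\kappa_j+o(n)$, and it determines $U_{i(j)}$ if $\kappa_j=0$.

\begin{lemma}\label{lem:ach}
If the demand system has a linear solution, then
$C_\emptyset(\mc G_m)\ge R^*$ for all $m$.
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$ and use blocks of $(1+\epsilon)n$ time slots. With an erasure
code, a pipe of capacity $\kappa$ reliably carries $(1+\epsilon/2)\kappa n$
bits. The graph is acyclic, so the nodes can work block by block, and
pipelining makes the rate loss from the delays arbitrarily small.

\emph{Encoding:} Split the message into $M_0$, of $(1-2\epsilon)nC_0$ bits, and
$M_j$, of $nR_j$ bits. Node $u$ encodes $M_0$ with a random code of length
$(1-\epsilon)n$ drawn from $p^*$. Node $a$ maps its observation to a random bin
index of $\lfloor nr\rfloor$ bits. The first $n\rho_\ell$ bits of this index
are the seed. Node $a_i$ sends $U_i$, together with a linear function
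$\bar U_i$ such that $(U_i,\bar U_i)$ determines the index. Butterfly $j$ sends
$E_j=U_{i(j)}+M_j$ and $E'_j=U_{i(j)}$. The cells send their strings. If
$\kappa_j>0$, the $j$th hash pipe carries $(1+\epsilon/2)\kappa_jn$ random
parities of $U_{i(j)}$.

\emph{Decoding:} With high probability, receiver $j$ solves for $U_{i(j)}$. It
then sends $E_j+U_{i(j)}=M_j$. Node $b$ obtains the bin index. Since
$r=H(Y|Z)$, it recovers the observation of $a$ by the Slepian--Wolf theorem. It
then decodes $M_0$ from the two observations and forwards it. Let
$\epsilon\to0$.
\end{IEEEproof}

\subsection{Converse}
\begin{lemma}\label{lem:conv}
Suppose that $C_{\mc E-\{e\}}(\mc G_m)\ge R^*$ for all $m$, where $e$ is the
marked edge. Then, along a sequence $n\to\infty$, there are jointly distributed
$Q_0$, $U_1,\ldots,U_\ell$, and strings $\xi_k\in\{0,1\}^n$ such that for all
$i$ and $j$,
\begin{align}
H(U_i|Q_0)&=n\rho_i+o(n),\label{eq:full}\\
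H(U_{i(j)}|K_j,\Lambda_j,Q_0)&\le n\kappa_j+o(n).\label{eq:demand}
\end{align}
\end{lemma}

\begin{IEEEproof}
For each $m$ choose a code for $\mc G_m$ with length at least $m$, rate within
$1/m$ of $R^*$, and error probability at most $1/m$. The erasure patterns
inside the pipes are independent of the message and of the other edges. By
averaging, we can fix them so that the error probability still tends to 0 and a
pipe of unrounded capacity $\kappa$ delivers at most $n\kappa+o(n)$ bits. We
give these bits the name of the pipe.

Let $S$ collect the states of the edges from the cells to the receivers, and
let $S_0$ be the state sequence of $(u,b)$. Let $J$ be the pair of pipes heard
by $b$. Put
\[
Q=(M_1^D,S),\qquad Q_0=(M_1^D,Z^n).
\]
The chain, the strings, and the hash pipes are functions of $(Y^n,M_1^D)$. The
state $S$ is independent of $(M,Y^n,Z^n)$.

\emph{The two end cuts:} The pipes leaving the source have total capacity
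$R^*$, and so do those entering the destination. Fano's inequality therefore
gives
\begin{align}
H\bigl(M_j\,\big|\,(M_{j'})_{j'\ne j}\bigr)&=nR_j+o(n),\qquad 0\le j\le D,
\label{eq:src}\\
H(\hat M_1^j|S)&=n(R_1+\cdots+R_j)+o(n),\label{eq:dst}\\
H(\hat M_0^D|M,S,S_0)&=o(n).\label{eq:clean}
\end{align}
Everything known to the destination is a function of $(Y^n,Z^n,Q)$. Hence
\[
nR^*-o(n)\le I(M;Q)+I(M;Y^n,Z^n|Q)\le n\sum_{j\ge1}R_j+I(X^n;Y^n,Z^n|Q)+o(n),
\]
and Lemma \ref{lem:relay} applies.

The pipes $\hat M_1^D$ are a function of $(Y^n,Q)$. Given $(X^n,Q)$, the
sequence $Y^n$ is independent of $(M,S_0)$. So (\ref{eq:clean}) gives
$H(\hat M_1^D|X^n,Q)=o(n)$, and Lemma \ref{lem:relay}(b) yields
\begin{equation}\label{eq:side}
H(\hat M_1^D|Q)=o(n).
\end{equation}
Fano's inequality also gives $H(X^n|\hat M_0^D,S,S_0)=o(n)$. As $\hat M_0$ and
$S_0$ are functions of $(J,Z^n)$, it follows from (\ref{eq:side}) that
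$H(X^n|J,Z^n,Q)=o(n)$. Parts (a) and (c) of Lemma \ref{lem:relay} now give
\begin{equation}\label{eq:J}
H(J|Q_0)=H(J|Z^n,Q)=nr+o(n).
\end{equation}

\emph{The chain:} Let $i=i(j)$. Given $Q_0$, the pair $J$ is a function of
$(E_j,\bar U_i)$, and $E_j$ is a function of $U_i$. By (\ref{eq:J}) and the
capacities of $\bar U_i$ and $U_i$,
\[
n\rho_i-o(n)\le H(E_j|Q_0)\le H(U_i|Q_0)\le n\rho_i+o(n).
\]
This proves (\ref{eq:full}), and it shows that
\begin{equation}\label{eq:UE}
H(U_i|E_j,Q_0)=o(n).
\end{equation}

\emph{The receivers:} Let $O_j$ consist of $K_j$, $\Lambda_j$, and the $j$th
hash pipe. Known variables precede the wanted one, so $O_j$ is a function of
$(Y^n,M_1^{j-1},S)$. Likewise $\hat M_1^j$ is a function of $(Y^n,M_1^j,S)$. By
(\ref{eq:side}) and (\ref{eq:src}),
\[
H(\hat M_1^j|M_1^j,S)\le o(n)+I(Y^n;M_{j+1}^D|M_1^j,S)
\le o(n)+I(M_0;M_{j+1}^D|M_1^j)=o(n).
\]
Comparing entropies by means of (\ref{eq:dst}), we get
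$H(M_1^j|\hat M_1^j,S)=o(n)$ as well. Therefore
\begin{align*}
H(\hat M_j|O_j)&\ge H(\hat M_j|Y^n,M_1^{j-1},S)
=H(\hat M_1^j|Y^n,M_1^{j-1},S)\\
&\ge H(M_j|Y^n,M_1^{j-1},S)-o(n)\ge nR_j-o(n),
\end{align*}
where the last step conditions on $M_0$ and uses (\ref{eq:src}). The pipe
$\hat M_j$ is a function of $(E_j,O_j)$, and $H(E_j)\le nR_j+o(n)$. So
\[
H(E_j|\hat M_j,O_j)=H(E_j|O_j)-H(\hat M_j|O_j)=o(n).
\]
With (\ref{eq:side}) and (\ref{eq:UE}), this gives
$H(U_{i(j)}|O_j,Q_0,S)=o(n)$. Removing the hash pipe from the conditioning
costs at most $n\kappa_j+o(n)$. The part of $S$ that is not contained in
$\Lambda_j$ is independent of the remaining variables and can be dropped. This
proves (\ref{eq:demand}).
\end{IEEEproof}

\section{Demands That Enforce Permutations}\label{sec:perm}
\subsection{Two strings}
Let $U$ and two strings $\xi,\xi'\in\{0,1\}^N$ be jointly distributed. Reveal
each coordinate of $\xi$ with probability $s$ and each coordinate of $\xi'$
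with probability $t$, independently. Let $F(s,t)$ be the entropy of the
revealed values given $U$ and the revealed positions. If $\xi$ is uniform given
$U$ and $\xi'$ is a fixed permutation of it, then $F(s,t)=N(s+t-st)$. The next
lemma is a converse that needs only four values of $F$, all near the origin.

\begin{lemma}\label{lem:perm}
Fix $p\in(0,1)$. Suppose that, along a sequence $N\to\infty$, the function
$F(s,t)-N(s+t-st)$ is at least $-o(N)$ at $(p,0)$, $(0,p)$, and $(p,p)$, and is
at most $o(N)$ at $(p/2,p/2)$. Then there is a function $\Xi$ of $(U,\xi,\xi')$
with $H(\Xi|U)=o(N)$ such that $(U,\Xi)$ determines a permutation $\pi$ of
$\{1,\ldots,N\}$ and all the sums $\xi_i+\xi'_{\pi(i)}$.
\end{lemma}

\begin{IEEEproof}
Let $P_{s,t}$ consist of $U$ and the revealed positions and values. The
function $F$ is a polynomial, and differentiation gives
\begin{align}
(1-s)\,\partial_sF&=\sum_iH(\xi_i|P_{s,t}),\label{eq:d1}\\
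(1-s)^2\,\partial_s^2F&=-\sum_{i\ne k}I(\xi_i;\xi_k|P_{s,t}),\label{eq:d2}\\
(1-s)(1-t)\,\partial_s\partial_tF&=-\sum_{i,j}I(\xi_i;\xi'_j|P_{s,t}).
\label{eq:d3}
\end{align}
The same formulas hold with the two strings exchanged. Thus
$\Phi=F-N(s+t-st)$ is concave in each variable separately. It is at least
$-o(N)$ at the corners of $[0,p]^2$, and hence on the whole square. Concavity
also gives
\[
\Phi(s,t)+\Phi(p-s,t)+\Phi(s,p-t)+\Phi(p-s,p-t)\le4\Phi(p/2,p/2).
\]
So $\Phi=o(N)$ uniformly on $[0,p]^2$.

\emph{Step 1: Pinning.} Fix a small $\eta<p/3$. Below, $\delta$ denotes a
positive quantity that depends only on $\eta$ and tends to 0 with $\eta$. Its
value may change from line to line, and all estimates are for large $N$. By
concavity, $\partial_sF$ lies between the forward and backward difference
quotients with step $\eta$. Hence
\begin{equation}\label{eq:slope}
\partial_sF=N(1-t)+o(N)\quad\text{uniformly on }[\eta,2\eta]^2.
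\end{equation}

Draw $(s,t)$ uniformly from $[\eta,2\eta]^2$ and then draw $P_{s,t}$. Write
$\E$ for the average over both. Consider the conditional law of the strings
given this realization, with bits regarded as signs $\pm1$. Let $\mu_i$ and
$\mu'_j$ be the means. Let $c_{ij}$ be the covariance and $I_{ij}$ the mutual
information of $\xi_i$ and $\xi'_j$. Let $\Delta^2$ be the sum of the squares
of the off-diagonal entries of the two matrices $\operatorname{Cov}(\xi)$ and
$\operatorname{Cov}(\xi')$.

By Pinsker's inequality, the squared covariance of two signs is at most twice
their mutual information. Integrating (\ref{eq:d2}) with the help of
(\ref{eq:slope}), and integrating (\ref{eq:d3}), we get
\begin{equation}\label{eq:avg}
\E\Delta^2=o(N),\qquad \E\sum_{i,j}I_{ij}\ge(1-4\eta)N-o(N).
\end{equation}
Let
\[
\psi(c)=1-h\Bigl(\frac{1-c}2\Bigr)=\sum_{k\ge1}\frac{c^{2k}}{2k(2k-1)\ln2}.
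\]
The coefficients sum to 1, and the first lies between $1/2$ and $3/4$. So
\begin{equation}\label{eq:psi}
c^2/2\le\psi(c)\le c^2-c^2(1-c^2)/4.
\end{equation}
By (\ref{eq:d1}), (\ref{eq:slope}), and (\ref{eq:psi}),
\begin{equation}\label{eq:mean}
\E\sum_i\mu_i^2\le8\eta N+o(N),
\end{equation}
and likewise for $\mu'$. This bound also holds, uniformly, at each fixed
$(s,t)\in[\eta,2\eta]^2$.

\emph{Step 2: A bound on covariances.} For any $k$ rows, or any $k$ columns, of
the matrix $(c_{ij})$, the sum of the squares of their entries is at most
\begin{equation}\label{eq:bessel}
(\sqrt k+\Delta)^2\le2k+2\Delta^2.
\end{equation}
To see this, let $x_l,y_l$, $l\le k$, be orthonormal singular vectors of this
submatrix, padded with zeros. Let $A$ and $A'$ be the off-diagonal parts of
$\operatorname{Cov}(\xi)$ and $\operatorname{Cov}(\xi')$. All variances are at
most 1. By the Cauchy--Schwarz inequality, the square of the $l$th singular
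value is at most $(1+|x_l^{\sf T}Ax_l|)(1+|y_l^{\sf T}A'y_l|)$. The matrices
$x_lx_l^{\sf T}$ are orthonormal, so $\sum_l(x_l^{\sf T}Ax_l)^2\le\Delta^2$,
and similarly for $A'$. Summing over $l$ and applying the Cauchy--Schwarz and
triangle inequalities proves the claim.

\emph{Step 3: Removing biased coordinates.} Put $\theta=\eta^{1/8}$, and take
$\eta$ so small that $\theta\le1/2$. Call a coordinate \emph{extreme} if its
mean exceeds $1-\theta$ in absolute value. Call it \emph{balanced} if its mean
is at most $\eta^{1/4}$ in absolute value.

Fix $s$ and $i$. Couple all values of $t$ by revealing each $\xi'_j$ at an
independent uniform time in $[0,1]$. Then $\mu_i$ is a martingale in $t$. A
hidden coordinate $\xi'_j$ is revealed at rate $1/(1-t)\ge1$, and revealing it
lowers the conditional entropy of $\xi_i$ by $I_{ij}$ on average. Let $\tau$ be
the first time at which $\xi_i$ is extreme. Its conditional entropy at that
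time is at most $h(\theta)$. Optional stopping and Doob's inequality give
\[
\E\int_{\min\{\tau,2\eta\}}^{2\eta}\sum_jI_{ij}\,dt
\le h(\theta)\Pr\{\tau\le2\eta\}\le4h(\theta)\,\E\,\mu_i^2\big|_{t=2\eta}.
\]
Sum over $i$, divide by $\eta$, and use (\ref{eq:mean}). Do the same with the
strings exchanged. It follows that the pairs with an extreme coordinate
contribute at most $64h(\theta)N+o(N)$ to the second expression in
(\ref{eq:avg}).

If neither coordinate is extreme, both variances are at least $\theta$. The
$\chi^2$ bound on relative entropy then gives $I_{ij}\le2c_{ij}^2/\theta^2$. By
(\ref{eq:mean}), each string has on average at most $8\sqrt\eta N+o(N)$
coordinates that are not balanced. By (\ref{eq:bessel}), the remaining pairs
that involve such a coordinate contribute at most
$64\sqrt\eta N/\theta^2+o(N)=64\eta^{1/4}N+o(N)$. Writing $\sum'$ for the sum
over pairs of balanced coordinates, we conclude that
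\begin{equation}\label{eq:bal}
\E\sum\nolimits'I_{ij}\ge(1-\delta)N.
\end{equation}

\emph{Step 4: The correlations are nearly perfect.} For two signs with means
$\mu,\mu'$ and covariance $c$, let $q(x,x')=(1+\mu x)(1+\mu'x')/4$. Their
mutual information is
\[
I=\sum_{x,x'}q(x,x')\,\phi\Bigl(\frac{cxx'}{4q(x,x')}\Bigr),\qquad
\phi(z)=\frac{(1+z)\ln(1+z)-z}{\ln2}.
\]
The function $\phi(z)/z^2$ extends continuously to $[-1,\infty)$. So $I/c^2$
extends to a uniformly continuous function on the compact set of laws with
$|\mu|,|\mu'|\le1/2$. At $\mu=\mu'=0$ it equals $\psi(c)/c^2$. By
(\ref{eq:psi}), every balanced pair satisfies
\[
I_{ij}\le(1+\delta)c_{ij}^2-c_{ij}^2(1-c_{ij}^2)/4.
\]
Step 2 gives $\E\sum_{i,j}c_{ij}^2\le N+o(N)$. Hence (\ref{eq:bal}) implies
\[
\E\sum\nolimits'c_{ij}^2\ge(1-\delta_1)N,\qquad
\E\sum\nolimits'c_{ij}^2(1-c_{ij}^2)\le\delta_1N,
\]
for some $\delta_1$ that tends to 0 with $\eta$. Call a balanced pair
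\emph{tight} if $c_{ij}^2\ge1-\sqrt{\delta_1}$. The other balanced pairs
contribute at most $\sqrt{\delta_1}N$ to the first of these averages. So the
average number of tight pairs is at least $(1-\delta)N$.

\emph{Step 5: The permutation.} Call a coordinate \emph{crowded} if its
covariance with another coordinate of the same string is at least $1/2$ in
absolute value. There are at most $4\Delta^2$ crowded coordinates. By
(\ref{eq:bessel}) they belong to $O(\Delta^2)$ tight pairs, which we discard.
For small $\eta$, if two tight pairs share a coordinate, then their other two
coordinates are crowded, by the triangle inequality in $L^2$. So the remaining
tight pairs form a matching, of average size at least $(1-\delta)N$. Extend it
to a permutation $\pi$.

The product of the two signs in a tight pair has mean $c_{ij}+\mu_i\mu'_j$,
whose absolute value is at least $1-\delta$. Thus the vector
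$v=(\xi_i+\xi'_{\pi(i)})_i$ has average conditional entropy at most $\delta N$.
The average number of revealed positions is at most $4\eta N$. Fix a choice of
revealed positions for which the sum of these two quantities is at most its
average. Let $\Xi$ consist of the revealed values and $v$. Then
$H(\Xi|U)\le\delta N$, and $(U,\Xi)$ determines $\pi$ and $v$. Finally, let
$\eta\to0$ sufficiently slowly as $N\to\infty$.
\end{IEEEproof}

\subsection{Diagrams}
A \emph{diagram} has a finite set $\mc K$ of cells, a finite set of arrows, and
a finite set of triangles. A \emph{region} is a nonempty set of cells. An
\emph{arrow} $g:\mc A\to\mc B$ joins two disjoint regions of equal size. A
\emph{sum} $f:\mc B\to\mc C$ is a list of arrows whose domains partition
$\mc B$ and whose ranges partition $\mc C$. A \emph{triangle} $(g,f,g')$
consists of arrows $g:\mc A\to\mc B$ and $g':\mc A\to\mc C$ and a sum
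$f:\mc B\to\mc C$, where $\mc A,\mc B,\mc C$ are pairwise disjoint.

An \emph{assignment of size $n$} replaces each cell by its own set of $n$
points and each arrow by a bijection between the corresponding sets of points.
A sum then becomes a bijection as well. The \emph{defect} is the number of
points $\omega$ of $\mc A$ with $fg\omega\ne g'\omega$, summed over all
triangles.

To a diagram we attach a demand system with the same cells. Let $\nu=|\mc K|$
and $\rho=3p$, where the rational $p>0$ is small enough for (\ref{eq:small}).
For an arrow or a triangle, write $\alpha=|\mc A|$. The variables come in the
following order:
\begin{itemize}
\item a variable $U_g$ of rate $\alpha\rho$ for each arrow $g$;
\item a variable $U_\triangle$ of rate $\alpha\rho$ for each triangle
$\triangle$;
\item a last variable $U_*$ of rate $\nu\rho$.
\end{itemize}
For a sum $f$, let $U_f$ be the tuple of the variables of its arrows. The
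demands are listed in Table \ref{tb:demands}. Since $\nu\ge2\alpha$ for an
arrow and $\nu\ge3\alpha$ for a triangle, the hash rates in the first three
rows are positive.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Demands attached to a diagram. Retentions not listed are zero.}
\label{tb:demands}
\centering
\begin{tabular}{|c|l|c|c|l|l|}
\hline
Row & One demand for each & Wants & Knows & Retentions & Hash rate\\
\hline
1 & arrow $g:\mc A\to\mc B$ & $U_g$ & -- & $p/2$ on $\mc A\cup\mc B$
  & $\alpha\rho-\alpha p^2/4$\\
2 & arrow $g$ and $(s,t)\in\{(p,0),(0,p),(p,p)\}$ & $U_*$ & $U_g$
  & $s$ on $\mc A$, $t$ on $\mc B$ & $(\nu-\alpha)\rho-\alpha(s+t-st)$\\
3 & triangle $\triangle=(g,f,g')$ & $U_*$ & $U_g,U_f$ & $p$ on $\mc A$
  & $(\nu-2\alpha)\rho-\alpha p$\\
4 & triangle $\triangle=(g,f,g')$ & $U_\triangle$ & $U_{g'}$ & -- & $0$\\
5 & triangle $\triangle=(g,f,g')$ & $U_\triangle$ & $U_g,U_f$ & -- & $0$\\
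\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:diagram}
If the diagram has an assignment of defect 0, then its demand system has a
linear solution. If (\ref{eq:full}) and (\ref{eq:demand}) hold along a sequence
$n\to\infty$, then the diagram has assignments of size $n$ and defect $o(n)$
along that sequence.
\end{lemma}

\begin{IEEEproof}
Take an assignment of size $n_0$ and defect 0. Let $n=n_0L$, where $\rho L$ is
an integer. Split the seed $U_*$ into words $z_\omega$ of $\rho L$ bits, one
for each of the $\nu n_0$ points. Put
\[
U_g=(z_\omega+z_{g\omega})_{\omega\in\mc A},\qquad U_\triangle=U_{g'}.
\]
Let $G$ be a uniformly random binary $L\times\rho L$ matrix. The string of a
cell is the concatenation of the words $Gz_\omega$ over its points. Since
$\rho=3p$, any set of at most $(2p+o(1))L$ rows that is chosen independently of
$G$ is linearly independent with high probability. We count independent linear
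equations up to $o(n)$.

In row 1, the receiver learns $G(z_\omega+z_{g\omega})$ at the positions where
both words are unerased. This gives $\alpha np^2/4$ equations on $U_g$.

In row 2, the variable $U_g$ gives $\alpha\rho n$ equations on the seed. The
receiver also learns $Gz_\omega$ at the positions where either word is
unerased. This gives $\alpha n(s+t-st)$ more equations.

In row 3, the pair $(U_g,U_f)$ gives $2\alpha\rho n$ equations and leaves the
words $z_\omega$, $\omega\in\mc A$, free. The unerased bits give $\alpha pn$
more equations.

Row 4 is immediate, and row 5 holds because $fg=g'$. Fixing a good $G$ for each
$L$ gives a linear solution.

Now assume (\ref{eq:full}) and (\ref{eq:demand}). Take the points of a cell to
be the $n$ positions of its string, and write $\xi_\omega$ for the bit at the
point $\omega$. For an arrow $g$, let $N=\alpha n$. Let $F$ be defined by the
strings of $\mc A$, the strings of $\mc B$, and $U=(U_g,Q_0)$.

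Row 1 gives $I(U_g;\Lambda_j|Q_0)\ge Np^2/4-o(n)$. The expected number of
unerased bits in $\Lambda_j$ is $Np$, so
\[
F(p/2,p/2)\le N(p-p^2/4)+o(n).
\]
Since $H(U_*|U_g,Q_0)\ge n(\nu-\alpha)\rho-o(n)$, row 2 gives
\[
F(s,t)\ge I(U_*;\Lambda_j|U_g,Q_0)\ge N(s+t-st)-o(n)
\]
at its three points. Lemma \ref{lem:perm} therefore provides $\Xi_g$ with
$H(\Xi_g|U_g,Q_0)=o(n)$. The triple $(U_g,\Xi_g,Q_0)$ determines a bijection,
which we assign to $g$, and all the sums $\xi_\omega+\xi_{g\omega}$. This
defines a random assignment of size $n$.

Consider a triangle $(g,f,g')$, again with $N=\alpha n$. Let $\mc I$ be an
independent random set that contains each point of $\mc A$ with probability
$p$. Row 3 gives, in the same way as row 2,
\[
H(\xi_{\mc I}|\mc I,U_g,U_f,Q_0)\ge pN-o(n).
\]
By (\ref{eq:full}), the variables $U_{g'}$ and $U_\triangle$ have the same
entropy given $Q_0$, up to $o(n)$. So row 4 gives
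$H(U_{g'}|U_\triangle,Q_0)=o(n)$, and row 5 then gives
$H(U_{g'}|U_g,U_f,Q_0)=o(n)$. Let $\Theta$ consist of $Q_0$ and the variables
$U$ and $\Xi$ of all arrows in the triangle. Then
$H(\Theta|U_g,U_f,Q_0)=o(n)$, and so
\begin{equation}\label{eq:tri}
H(\xi_{\mc I}|\mc I,\Theta)\ge pN-o(n).
\end{equation}

The variable $\Theta$ determines the permutation $\chi=(g')^{-1}fg$ of the
points of $\mc A$. Adding three known sums shows that it also determines every
$\xi_\omega+\xi_{\chi\omega}$. Let $B$ be the number of points moved by $\chi$.
The cycles of $\chi$ contain at least $B/3$ disjoint two-point sets
$\{\omega,\chi\omega\}$. Each lies in $\mc I$ with probability $p^2$, and then
it contributes at most one bit of entropy instead of two. So the left side of
(\ref{eq:tri}) is at most $pN-p^2\,\E B/3$. Hence $\E B=o(n)$ for every
triangle, and some realization of the assignment has defect $o(n)$.
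\end{IEEEproof}

\section{Proof of Theorems \ref{th:main} and \ref{th:dich}}\label{sec:proof}
It remains to express Fact \ref{fact} by a diagram. Two points need care. A
triangle cannot state directly that a point is moved, so we certify this by a
coloring. Also, the proportions of the different kinds of good points are
unknown, so we pad each kind to the same size.

\begin{lemma}\label{lem:test}
An algorithm maps each Turing machine to a diagram with the following
properties. If the machine halts, then some assignment has defect 0. Otherwise
there is $\gamma>0$ such that, for all $n$, every assignment of size $n$ has
defect at least $\gamma n$.
\end{lemma}

\begin{IEEEproof}
Take $(\Sigma,\mc W,\mc T)$ from Fact \ref{fact}. A \emph{type} gives each word
$w\in\mc W$ a pair $(o_w,i_w)$, which is either $(0,0)$ or an ordered pair of
distinct elements of $\{1,2,3\}$. We require that $\{w:o_w=0\}\in\mc T$.
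Suppose that there are $q$ types.

Introduce a region $\mc Y$ with one cell for each type, a further cell
$\Omega$, and a region $\mc P$ of $q-1$ further cells. Let $\mc O_{w,c}$ and
$\mc I_{w,c}$ be the sets of cells of $\mc Y$ whose types have $o_w=c$ and
$i_w=c$, respectively. Exchanging $o_w$ and $i_w$ shows that these two sets
have the same size. Also, $\mc O_{w,0}=\mc I_{w,0}$. We first write equations
in the following unknown bijections, omitting those with an empty domain:
\[
\sigma_s,\ g_w:\Omega\to\Omega,\qquad u_w:\mc P\to\mc P,\qquad
v_{w,c}:\mc O_{w,c}\to\mc I_{w,c},\qquad\beta:\mc Y\to\Omega\cup\mc P.
\]
Let $v_w=v_{w,0}\oplus\cdots\oplus v_{w,3}$, which is a permutation of $\mc Y$.
The equations are
\begin{equation}\label{eq:eqs}
g_w=\sigma_w,\qquad v_{w,0}=\mathrm{id},\qquad
\beta v_w=(g_w\oplus u_w)\beta,\qquad w\in\mc W.
\end{equation}

Suppose that the machine halts. Take permutations of a set $\Omega$ of $n$
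points for which every point is good. Put $o_w(\omega)=0$ at the fixed points
of $\sigma_w$. On the other cycles of $\sigma_w$, let $o_w$ be a coloring by
$1,2,3$ in which consecutive points differ. Put
$i_w(\omega)=o_w(\sigma_w^{-1}\omega)$. Every point now has a type, and each
type occurs at most $n$ times. We can therefore choose $\beta$ so that
$\beta^{-1}\omega$ lies in the cell of the type of $\omega$, for every
$\omega\in\Omega$.

The map $\beta^{-1}\sigma_w\beta$ sends $\mc O_{w,c}\cap\beta^{-1}\Omega$ onto
$\mc I_{w,c}\cap\beta^{-1}\Omega$. Extend it to a bijection $v_{w,c}$, using
the identity for $c=0$. Then $v_w$ preserves $\beta^{-1}\Omega$, so it induces
a permutation $u_w$ of $\mc P$. With $g_w=\sigma_w$, all of (\ref{eq:eqs})
hold.

Conversely, take arbitrary bijections and a point $\omega\in\Omega$, and let
$y=\beta^{-1}\omega$. Suppose that for every $w$ the first equation holds at
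$\omega$, and the other two hold at $y$ wherever they apply. Then $\sigma_w$
fixes $\omega$ exactly when $v_w$ fixes $y$. This happens exactly when the cell
of $y$ has $o_w=0$, because $\mc O_{w,c}$ and $\mc I_{w,c}$ are disjoint for
$c\ne0$. So $\omega$ is good. If the machine does not halt, there are therefore
at least $\gamma n$ pairs consisting of an equation and a point at which it
fails.

We finally turn the equations into triangles. Replace each unknown bijection by
a product of two arrows through a new region of the right size. Each equation
then has the form $f_k\cdots f_1=\mathrm{id}$. Here
$f_l:\mc A_{l-1}\to\mc A_l$ is a sum or the inverse of a sum, consecutive
regions are disjoint, and $\mc A_k=\mc A_0$. For each equation, add a new
region $\mc D$ and arrows $d_l:\mc D\to\mc A_l$, with $d_k=d_0$. Impose the
conditions $f_ld_{l-1}=d_l$. Such a condition is the triangle
$(d_{l-1},f_l,d_l)$ if $f_l$ is a sum, and the triangle
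$(d_l,f_l^{-1},d_{l-1})$ otherwise.

An exact solution of (\ref{eq:eqs}) extends to an assignment of defect 0. If an
equation fails at a point $x$, then one of its triangles fails at $d_0^{-1}x$.
So the defect is at least the number of failures of the equations.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main} and Theorem \ref{th:dich}(2)]
Fix a noisy $W$. Given a Turing machine, compute the diagram of Lemma
\ref{lem:test}, the demand system of Table \ref{tb:demands}, and the networks
$\mc G_m$ of Section \ref{sec:demands}.

If the machine halts, Lemmas \ref{lem:diagram} and \ref{lem:ach} give
$C_\emptyset(\mc G_m)\ge R^*$ for all $m$. If it does not halt, then
$C_{\mc E-\{e\}}(\mc G_m)<R^*$ for some $m$. Otherwise Lemmas \ref{lem:conv}
and \ref{lem:diagram} would give assignments of defect $o(n)$, contrary to
Lemma \ref{lem:test}. For the erasure channel with erasure probability $3/4$,
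these two statements and (\ref{eq:cutvalue}) are the first assertion of Theorem
\ref{th:main}.

Let $C$ be either $C_\emptyset$ or $C_{\mc E-\{e\}}$. We have shown that the
machine runs forever if and only if $C(\mc G_m)<R^*$ for some $m$. Suppose that
an algorithm prints upper bounds converging to $C$. Run it on all the $\mc G_m$
in an interleaved order, and compare its outputs with better and better lower
approximations of $R^*$. This search finds a bound below $R^*$ exactly when the
machine runs forever. Running the search alongside the machine would decide the
halting problem, which is impossible.

An algorithm that approximates $C$ to any given precision would supply such
upper bounds, so it cannot exist either. Finally, an algorithm that decides
whether $C=\bar C$ on binary erasure networks could be applied to
$\mc G_1,\mc G_2,\ldots$ in turn. It would answer no for some $m$ exactly when
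the machine runs forever, which gives the same contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:dich}(1)]
If $W$ is not noisy, then the output of a $W$-edge identifies the row
$W(\cdot|f_{u,v}(X_u))$. Given that row, the output can be generated with
private randomness. We may therefore replace the edge by the deterministic edge
that outputs the row. This changes neither the capacity nor the cut-set bound,
and (\ref{eq:lkc}) now applies. For every joint input law and every cut,
\[
H(Y_{\mc U^c}|X_{\mc U^c},S)\le
\sum_{u\in\mc U}H\bigl((Y_{u,v})_{v\notin\mc U}\,\big|\,S\bigr).
\]
Equality holds for the product law with the same marginals. So (\ref{eq:lkc})
meets the cut-set bound. It is the maximum of a computable continuous function
over a product of simplices, and hence it can be computed to any precision.
\end{IEEEproof}

\end{document}
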